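# Error Inequality in Data-Driven Markets with Arbitrary Tastes and Any Number of Firms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Firms that pay for training data have a reason to buy less of it for small groups. Elzayn and Fish measured the resulting error inequality for a monopoly and for three specific duopolies. Suppose error decays as $M^{-1/q}$ in the sample size $M$, and one group is $R$ times as large as another. They found an error ratio of $R^{1/(q+1)}$ under linear demand and $R^{1/q}$ under proportional demand. We show that these are the two extremes of a general law. If consumers have independent tastes for firms and total demand is roughly linear, then the ratio lies between $R^{1/(q+1)}$ and $R^{1/q}$, up to constant factors, in every pure or mixed equilibrium that serves the smaller group. The constants depend on neither the taste distribution nor the number of firms, and every intermediate growth rate occurs. For arbitrary exchangeable tastes, we show that inequality stays bounded exactly when consumers ignore sufficiently small errors.

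## KEYWORDS

algorithmic fairness, data markets, random utility, contests, mixed equilibria

## 1 INTRODUCTION

The accuracy of a learned product on a group depends on how much data its maker collected about that group. Collecting data is an investment, and its return grows with the number of customers at stake. It is natural to hope that rivalry between firms would close the resulting gap between large and small groups.

Elzayn and Fish [8] gave evidence against this hope. In their model, a monopolist facing linear demand gives a group $R$ times smaller an error $R^{1/(q+1)}$ times larger (their Theorem 4.2). Two firms facing multilinear demand produce the same ratio (Theorem 5.2), and two firms facing proportional demand produce $R^{1/q}$ (Theorem 5.5). Group size drops out only in a third duopoly, whose consumers are perfectly discerning above a tolerance level and indifferent below it (Theorem 5.9).

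Each of these results solves for a pure equilibrium under one demand function. This leaves open what happens under other demand functions, with more firms, or when no pure equilibrium exists. First-order conditions are of limited help here. Demand can be discontinuous, and identical firms can behave very differently in equilibrium.

We bound all equilibria without solving for any of them. Section 3 sets up a random-utility model that covers every demand function just mentioned. Section 4 shows that, under a mild regularity condition, one optimization problem in one variable determines the industry's data purchases up to a constant factor.

Section 5.1 contains our main theorem. Let $\bar\varepsilon_g$ be the error guarantee that corresponds to the average amount of data bought for group $g$. With independent tastes and roughly linear total demand, every equilibrium that serves the minority $B$ satisfies

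$$c\,R^{1/(q+1)}\;\le\;\frac{\bar\varepsilon_B}{\bar\varepsilon_A}\;\le\;C\,R^{1/q}.$$

The constants are explicit. They depend only on $q$, on how much the firms' costs differ, and on how far total demand is from linear. So no distribution of tastes and no number of competitors improves on the monopoly ratio by more than a constant factor.

Section 5.2 proves a converse: every error curve between these two rates arises in some market. Section 5.3 drops independence and linearity, and identifies exactly when inequality stays bounded. Section 6 discusses limitations.

## 2 RELATED WORK

The closest work is that of Elzayn and Fish [8], from whom we take the question, the cost model and the two exponents. Their proportional demand builds on Dong et al. [6]. Chaintreau et al. [4] study sellers who supply group-specific data to a central marketplace. In a quasi-symmetric setting, they derive a power law relating data production to a group's economic value. Gradwohl et al. [11] show that individually fair classifiers can form an unfair ecosystem, and Jagadeesan et al. [12] show that better representations can lower welfare under competition. We know of no earlier bound on error inequality that is uniform over taste distributions, numbers of firms and equilibria.

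Within one group, our game is a rank-order tournament in the sense of Lazear and Rosen [13], with tastes in the role of noise. Drugov and Ryvkin [7, 17] study how the noise distribution and the number of players affect effort in symmetric pure equilibria. Mixed equilibria have been analyzed for particular contests, including the all-pay auction [2] and Tullock contests [9]. In industrial organization, our demand model follows Perloff and Salop [15]. The search for bounds that hold across models and equilibria goes back to Sutton [18], and Berry and Waldfogel [3] give evidence on how quality varies with market size.

Our proofs borrow three ideas. Summing the inequalities given by well-chosen deviations is standard in work on the price of anarchy [16]. Deviating to an independent sample of rivals' play is used for auctions by Feldman et al. [10]. Lemma 5.3 adapts an elementary version of the 123 theorem of Alon and Yuster [1] to the top two of $n$ draws.

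## 3 CONSUMER BEHAVIOR AND LEARNING COSTS

Profits are additive across groups, so an equilibrium of the whole market induces an equilibrium for each group. We describe one group, and add the subscript $g$ when comparing groups.

### 3.1 Data, Costs, and Equilibria

There are $n\ge1$ firms, and the group has size $\mu>0$. As in [8], buying $M$ samples yields an error guarantee proportional to $M^{-1/q}$, where $q>0$, and each firm pays a constant price per sample. We take entry as given and treat fixed costs as sunk.

**Definition 3.1 (The Firms' Problem).** *Each firm $i$ chooses $\varepsilon_i\in(0,1]$ and earns*

$$\pi_i(\varepsilon)=\mu D_i(\varepsilon)-\gamma_i\varepsilon_i^{-q},$$

*where $\gamma_i>0$ and $D_i$ is the fraction of the group that it attracts. An* equilibrium *is a Nash equilibrium in pure or mixed strategies.*

Write $\Gamma=\sum_i\gamma_i$. We say that the *cost spread* is at most $\kappa$ if $\Gamma/n\le\kappa\min_i\gamma_i$. Identical firms have $\kappa=1$.

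Firms may differ and may randomize, so we need one number to summarize an equilibrium.

**Definition 3.2 (Group Error).** *The* group error *is*

$$\bar\varepsilon=\Big(\frac1n\sum_i \mathbb E\,\varepsilon_i^{-q}\Big)^{-1/q}.$$

*The group is* served *if $\bar\varepsilon^{\,q}\le 1/2$.*

The expectations are finite in equilibrium, since a firm can always choose error $1$. The group error is the guarantee given by a dataset of average size. In a symmetric pure equilibrium it is the error that every customer faces, and Proposition 4.7 relates it to realized errors in general.

A group is served when firms buy, on average, at least twice the data needed for the vacuous guarantee $1$. This condition plays the role of interiority in [8].

### 3.2 A General Model of Consumer Choice

**Definition 3.3 (Population).** *A random consumer has a* type*, which specifies a nondecreasing loss function $\ell:(0,1]\to\mathbb R\cup\{+\infty\}$ and an outside option $v\in[-\infty,\infty)$. She also has real* tastes *$\xi_1,\dots,\xi_n$, which are exchangeable given her type. Her utility from firm $i$ is $\xi_i-\ell(\varepsilon_i)$. The firm is* acceptable *if this utility is finite and at least $v$. She buys from the acceptable firm of highest utility, if there is one.*

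To break ties, give the firms independent uniform labels $\eta_i$. Firm $i$ *outranks* $j$ if its pair (utility, label) is lexicographically larger. It *precedes* $j$ if $(\xi_i,\eta_i)$ is lexicographically larger than $(\xi_j,\eta_j)$. The first firm in the latter order is the consumer's *favorite* $f$, and the second is her *runner-up* $r$. The consumer is drawn independently of the firms' randomization.

Two properties follow directly.

- **Monotonicity.** A customer of $i$ remains one if $\varepsilon_i$ falls or the other errors rise.
- **Dominance.** Suppose $i$ precedes $j$ and $\varepsilon_i\le\varepsilon_j$. Then $i$ outranks $j$ whenever $j$ has finite utility, so the consumer does not buy from $j$.

Our bounds use demand only through the following quantity.

**Definition 3.4 (Sensitivity and Market Power).** *For $0<s\le t\le1$, let*

$$\omega(s,t)=n\,[D_1(s,s,\dots,s)-D_1(t,s,\dots,s)],\qquad \omega(t)=\lim_{s\downarrow0}\omega(s,t).$$

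*The group's* market power *is the function $p(t)=\mu\,\omega(t)/\Gamma$. For $\Lambda\ge1$, the population is $\Lambda$-regular if $\omega(s)\le\Lambda\,\omega(s,2s)$ for all $s\le1/2$.*

Let $S(s,t)$ be the event that the consumer buys from her favorite when all errors are $s$, but not when the favorite alone raises its error to $t$. By exchangeability, $\omega(s,t)=\Pr[S(s,t)]$. This event grows as $s$ falls or $t$ rises. Hence $\omega(t)$ exists, equals $\sup_s\omega(s,t)$, and is nondecreasing.

Appendix A shows that the linear, multilinear, proportional, fully rational and tolerant models solved in [8] all come from regular populations. For a monopolist with demand $\alpha-\beta\varepsilon$, market power is $(\mu\beta/\gamma)\,t$. Its coefficient is the quantity that governs inequality in [8, Theorem 4.2].

## 4 A MONOPOLY BENCHMARK

Consider a single firm with demand $1-\omega(t)$ that pays the whole industry's cost $\Gamma t^{-q}$. It minimizes the sum of its lost revenue and its data bill.

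**Definition 4.1 (Benchmark).** *The benchmark loss, in units of $\Gamma$, is*

$$\Phi=\inf_{0<t\le1}\big\{p(t)+t^{-q}\big\}.$$

This number determines the group error up to a constant factor.

**Theorem 4.2 (Equilibrium Error).** *Suppose the cost spread is at most $\kappa$. For every population and every $n$, every equilibrium satisfies*

$$\bar\varepsilon^{\,-q}-1\le\kappa(\Phi-1),\qquad\text{and hence}\qquad\bar\varepsilon^{\,-q}\le\kappa\Phi. \tag{1}$$

*If the population is $\Lambda$-regular, then also*

$$\Phi\le 44\,\Lambda\,2^q\;\bar\varepsilon^{\,-q}. \tag{2}$$

Neither constant involves $n$, and demand need not be continuous or concave. We prove the theorem through four lemmas, each about an arbitrary equilibrium. The first limits how much firms spend.

**Lemma 4.3.** *For every $t\in(0,1]$, we have $\sum_i\gamma_i\mathbb E\,\varepsilon_i^{-q}\le\mu\,\omega(t)+\Gamma t^{-q}$.*

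*Proof.* Fix a profile $\varepsilon$ and take $0<s\le\min(t,\varepsilon_1,\dots,\varepsilon_n)$. A consumer who buys at $\varepsilon$ buys from her favorite at $(s,\dots,s)$. Unless $S(s,t)$ holds, she still does so when the favorite moves to $t$. By monotonicity, she then buys from it at $(t,\varepsilon_{-f})$. Therefore

$$\sum_iD_i(\varepsilon)\le\omega(t)+\sum_iD_i(t,\varepsilon_{-i}).$$

Take expectations, and combine this with the sum over $i$ of the equilibrium conditions $\mathbb E\,\pi_i(\varepsilon)\ge\mathbb E\,\pi_i(t,\varepsilon_{-i})$. ∎

For the other direction, say that firm $k$ *captures* the consumer *with* $x$ if she does not buy from $k$ at $\varepsilon$ but does at $(x,\varepsilon_{-k})$.

**Lemma 4.4.** *Let $X\in(0,1]$ be independent of $\varepsilon$ and of the consumer. Then*

$$\mu\Pr[k\text{ captures the consumer with }X]\le\gamma_k\,\mathbb E X^{-q}.$$

*Proof.* Let $k$ deviate to $\min(\varepsilon_k,X)$. By monotonicity, it keeps all its customers and gains those it captures with $X$. Its expected cost rises by at most $\gamma_k\mathbb EX^{-q}$, and the deviation cannot be profitable. ∎

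The main difficulty is that a few firms might invest heavily while most invest little. A small improvement would then win a lagging firm nothing. We handle this by letting lagging firms imitate the leaders.

Let $V$ be the event that the consumer buys from a firm other than her favorite. For $n\ge2$, define the weight

$$W=\frac{\#\{k\ne f:\varepsilon_k\ge\varepsilon_f\}}{n-1},$$

and put $W=1$ if $n=1$.

**Lemma 4.5 (Imitation).** $\;\mu\,\mathbb E[W\mathbf 1_V]\le6\,\Gamma\,\bar\varepsilon^{\,-q}$.

*Proof.* If the consumer buys from $j\ne f$, then $\varepsilon_j<\varepsilon_f$ by dominance, so $j$ is not counted in $W$. Thus $W\mathbf 1_V=0$ when $n\le2$, and we may assume $n\ge3$.

For $j\ne k$, let $T_{jk}$ be the event that she buys from $j$, that $f\notin\{j,k\}$, and that $\varepsilon_k\ge\varepsilon_f$. Then

$$(n-1)\,W\mathbf 1_V=\sum_{j\ne k}\mathbf 1_{T_{jk}}, \tag{3}$$

where the sum is over ordered pairs.

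Fix $j\neq k$, and let $X$ be an independent copy of $\varepsilon_j$. Form a hypothetical product with error $\min(\varepsilon_j,X)$, and with the taste and label of whichever of $j,k$ precedes the other. Let $T^*$ be the event that:

- $f\notin\{j,k\}$ and $\varepsilon_k\ge\varepsilon_f$; and
- the hypothetical product is acceptable and outranks every firm outside $\{j,k\}$.

The hypothetical product is at least as good as that of $j$, so $T_{jk}\subseteq T^*$.

Now consider two swaps. The first exchanges $(\xi_j,\eta_j)$ with $(\xi_k,\eta_k)$, and the second exchanges $\varepsilon_j$ with $X$. Both preserve the joint law, because tastes are exchangeable and firms randomize independently. Both leave $T^*$ unchanged. Hence

$$\Pr[T^*,\ k\text{ precedes }j,\ X\le\varepsilon_j]\ \ge\ \tfrac14\Pr[T^*].$$

On the event on the left, firm $k$ captures the consumer with $X$. Indeed, she does not buy from $k$ at $\varepsilon$, since $f$ dominates $k$. At $(X,\varepsilon_{-k})$, firm $k$ offers exactly the hypothetical product and dominates $j$, so she buys from $k$.

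Lemma 4.4 now gives $\mu\Pr[T_{jk}]\le4\gamma_k\mathbb E\,\varepsilon_j^{-q}$. Summing and using (3),

$$\mu\,\mathbb E[W\mathbf 1_V]\le\frac{4n}{n-1}\,\Gamma\,\bar\varepsilon^{\,-q}\le6\,\Gamma\,\bar\varepsilon^{\,-q}.\qquad∎$$

**Lemma 4.6.** *If $0<s\le t\le4^{-1/q}\,\bar\varepsilon$, then $\mu\,\omega(s,t)\le10\,\Gamma s^{-q}$.*

*Proof.* Let $E=S(s,t)\cap\{\varepsilon_f\ge t\}$. We bound $\mathbb E[W\mathbf 1_E]$ from both sides.

The event $S(s,t)$ depends only on the consumer and is invariant under permuting the firms. So $f$ is uniform, and $(f,\varepsilon)$ is independent of $S(s,t)$. For each pair of firms, at least one of $\varepsilon_k\ge\varepsilon_i$ and $\varepsilon_i\ge\varepsilon_k$ holds, so $\mathbb EW\ge1/2$. Markov's inequality gives $\Pr[\varepsilon_f<t]\le t^q\bar\varepsilon^{\,-q}\le1/4$. Since $W\le1$,

$$\mathbb E[W\mathbf 1_E]\ge\tfrac14\,\omega(s,t).$$

Next, on $E\setminus V$ some firm captures the consumer with $s$. There are two cases.

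- If she buys nothing, then no firm is acceptable. Her favorite is acceptable at $s$, so it captures her.
- If she buys from $f$, then $f$ is acceptable at $\varepsilon_f$, and hence at $t$. Since $S(s,t)$ holds, some $k\ne f$ at error $s$ outranks $f$ at error $t$. It then also outranks $f$ at error $\varepsilon_f$, so $k$ captures her.

Lemma 4.4 therefore gives $\mu\Pr[E\setminus V]\le\Gamma s^{-q}$. Together with Lemma 4.5,

$$\tfrac14\,\mu\,\omega(s,t)\le\Gamma s^{-q}+6\,\Gamma\bar\varepsilon^{\,-q}\le\big(1+\tfrac64\big)\Gamma s^{-q}.\qquad∎$$

*Proof of Theorem 4.2.* Lemma 4.3 gives $\sum_i\gamma_i(\mathbb E\,\varepsilon_i^{-q}-1)\le\Gamma(\Phi-1)$. Each term is nonnegative and $\gamma_i\ge\Gamma/(n\kappa)$, which proves (1).

For (2), put $s=\frac12\,4^{-1/q}\bar\varepsilon$. By regularity and Lemma 4.6,

$$\Phi\le\frac{\Lambda\mu\,\omega(s,2s)}{\Gamma}+s^{-q}\le11\Lambda\,s^{-q}=44\,\Lambda\,2^q\,\bar\varepsilon^{\,-q}.\qquad∎$$

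The group error also controls the best product that is actually offered.

**Proposition 4.7 (Realized Errors).** *Suppose the population is $\Lambda$-regular and the cost spread is at most $\kappa$. In every equilibrium, for every $y>0$,*

$$\Pr[\min_i\varepsilon_i\le y\bar\varepsilon]\le n\,y^q,\qquad\Pr[\min_i\varepsilon_i\ge y\bar\varepsilon]\le\kappa(\Lambda+1)(2/y)^q.$$

The proof is in Appendix B.

## 5 COMPETITION

We now compare a majority $A$ with a minority $B$. By Theorem 4.2, this amounts to asking how $\Phi$ grows with market power.

### 5.1 Independent Tastes

**Definition 5.1 (Independent Tastes).** *A population has* independent tastes *if each type specifies a threshold $\tau\in[0,\infty]$ and a distribution $F$ on $\mathbb R$ such that:*

- *$\ell(\varepsilon)=\varepsilon$ for $\varepsilon\le\tau$, and $\ell(\varepsilon)=+\infty$ otherwise; and*
- *given the type, the tastes are independent draws from $F$.*

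*Total demand is $Q(s)=\sum_iD_i(s,\dots,s)$. For $L\ge1$, it is $L$-linear if there is a $\beta\ge0$ with*

$$\beta(t-s)\le Q(s)-Q(t)\le L\beta(t-s)\qquad\text{for all }0<s<t\le1.$$

The distribution $F$ is unrestricted. It may have atoms or heavy tails, and it may vary across consumers. Consumers may also put different positive weights on error, since a weight can be absorbed by rescaling $F$ and $v$. Equilibria always exist for such populations (Proposition B.1).

If every consumer buys, total demand is $1$-linear with $\beta=0$. This covers logit, independent probit and fully rational demand, and all their mixtures. If instead $v=-\infty$ and $\Pr[\tau\ge s]=\alpha-\beta s$, then $Q(s)=\alpha-\beta s$ for every $F$ and $n$. The case $n=1$ is then the monopoly of [8], so monopoly and competition can be compared on the same consumers.

The following is our main theorem.

**Theorem 5.2 (Inequality Under Competition).** *Suppose both groups have independent tastes, $L$-linear total demand and cost spread at most $\kappa$. Let $R\ge1$ and $K=2\,\big(88\,\kappa(L+1)\big)^{1/q}$. For any number of firms, every equilibrium has the following properties.*

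*(a) If $p_A\ge R\,p_B$ pointwise and $B$ is served, then*

$$\frac{\bar\varepsilon_B}{\bar\varepsilon_A}\ \ge\ \frac1K\Big(\frac R{L+5}\Big)^{\frac1{q+1}}.$$

*(b) If $p_A\le R\,p_B$ pointwise, then*

$$\frac{\bar\varepsilon_B}{\bar\varepsilon_A}\ \le\ K\,R^{\frac1q}.$$

*If the groups have the same distribution of preferences, then $p_A=R\,p_B$ with $R=\mu_A\Gamma_B/(\mu_B\Gamma_A)$.*

Thus the linear monopoly has the best possible exponent in this class, and the exponent of proportional demand is the worst possible. Part (a) needs some service condition, because two groups that both attract almost no investment both have error near $1$.

The inequality carries over to realized products. By Proposition 4.7 and Lemma 5.4 below, with probability at least $1-2\delta$,

$$\frac{\min_i\varepsilon_{Bi}}{\min_i\varepsilon_{Ai}}\ \ge\ \frac12\Big(\frac{\delta^2}{n\,\kappa(L+2)}\Big)^{1/q}\,\frac{\bar\varepsilon_B}{\bar\varepsilon_A}.$$

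This version depends on $n$, but it is still uniform over taste distributions.

Theorem 5.2 rests on the fact that independent draws cannot avoid near ties. Let $\tau_i=\min(\tau,\xi_i-v)$, so that firm $i$ is acceptable exactly when $\varepsilon_i\le\tau_i$. For $n\ge2$, let $\Delta=\xi_f-\xi_r$, and note that $\tau_r\le\tau_f\le\tau_r+\Delta$. For $a\ge0$ and $t>0$, define

$$G_a(t)=\Pr[\tau_r>a,\ \Delta<t].$$

**Lemma 5.3 (Near Ties).** *With independent tastes and $n\ge2$, we have $G_a(xt)\le5x\,G_a(t)$ for all $x\ge1$.*

*Proof.* Let $E$ be the event that firms $1$ and $2$ both precede all other firms and that $\tau_1,\tau_2>a$. By symmetry,

$$G_a(t)=\binom n2\Pr[E,\ |\xi_1-\xi_2|<t].$$

Condition on the type and on the tastes and labels of firms $3,\dots,n$. Then $E$ says that the i.i.d. pairs $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ both lie in one fixed set $I$. For $j\in\mathbb Z$, let $z_j$ be the conditional probability that $(\xi_1,\eta_1)\in I$ and $\xi_1\in[jt,(j+1)t)$.

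The conditional probability of $E\cap\{|\xi_1-\xi_2|<t\}$ is at least $\sum_jz_j^2$. That of $E\cap\{|\xi_1-\xi_2|<xt\}$ is at most

$$\sum_{|d|\le\lceil x\rceil}\sum_jz_jz_{j+d}\le(2\lceil x\rceil+1)\sum_jz_j^2\le5x\sum_jz_j^2,$$

by Cauchy–Schwarz. Averaging over the conditioning proves the lemma. ∎

**Lemma 5.4.** *A population with independent tastes and $L$-linear total demand is $(L+1)$-regular. Moreover,*

$$\omega(xt)\le(L+5)\,x\,\omega(t)\qquad\text{whenever }x\ge1\text{ and }0<xt\le1.$$

*Proof.* Define the events

$$\mathsf{Out}(t)=\{0<\tau_f<t\},\qquad\mathsf{Riv}(t)=\{\tau_r>0,\ \Delta<t\},$$

with $\mathsf{Riv}(t)$ empty if $n=1$. We claim that

$$\omega(t)=\Pr[\mathsf{Out}(t)\cup\mathsf{Riv}(t)]. \tag{4}$$

On $S(s,t)$ we have $\tau_f\ge s>0$. Either $f$ is unacceptable at $t$, which gives $\mathsf{Out}(t)$, or an acceptable rival at error $s$ outranks it. In the latter case $\tau_r\ge s$ and $\Delta\le t-s$, which gives $\mathsf{Riv}(t)$. Conversely, a consumer in either event lies in $S(s,t)$ for all small enough $s$. This proves (4).

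Next,

$$\Pr[\mathsf{Out}(t)]=Q(0+)-Q(t)\in[\beta t,L\beta t],$$

so $\Pr[\mathsf{Out}(xt)]\le Lx\Pr[\mathsf{Out}(t)]$. Lemma 5.3 with $a=0$ gives $\Pr[\mathsf{Riv}(xt)]\le5x\Pr[\mathsf{Riv}(t)]$. Adding these and using (4) proves the bound on $\omega(xt)$.

For regularity, let $s\le1/2$. The event $\{s\le\tau_f<2s\}$ is contained in $S(s,2s)$ and has probability at least $\beta s$. Hence $\Pr[\mathsf{Out}(s)]\le L\,\omega(s,2s)$.

It remains to show that $\mathsf{Riv}(s)\setminus\mathsf{Out}(s)\subseteq S(s,2s)$. On this event $\tau_f\ge s$, and we have just handled the case $\tau_f<2s$. If $\tau_f\ge2s$, then $\tau_r\ge\tau_f-\Delta>s$ and $\xi_r-s>\xi_f-2s$. So the runner-up at $s$ is acceptable and outranks the favorite at $2s$, as required. By (4), $\omega(s)\le(L+1)\,\omega(s,2s)$. ∎

*Proof of Theorem 5.2.* By Lemma 5.4, Theorem 4.2 applies to both groups with $\Lambda=L+1$.

(a) Put $x=(R/(L+5))^{1/(q+1)}$. We first show that

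$$\Phi_B-1\le x^{-q}\,\Phi_A. \tag{5}$$

If $x\le1$, this follows from $p_B\le p_A$. Otherwise, take any $t\in(0,1]$ and let $t'=\min(xt,1)$. Since $1\le t'/t\le x$, Lemma 5.4 gives

$$p_B(t')\le(L+5)\,x\,p_B(t)\le\frac{(L+5)\,x}R\,p_A(t)=x^{-q}p_A(t).$$

Also $(t')^{-q}-1\le x^{-q}t^{-q}$. Adding these bounds and taking the infimum over $t$ proves (5).

Using in turn that $B$ is served, then (1), (5) and (2), we get

$$\tfrac12\,\bar\varepsilon_B^{\,-q}\le\bar\varepsilon_B^{\,-q}-1\le\kappa(\Phi_B-1)\le\kappa x^{-q}\Phi_A\le44\,\kappa(L+1)\,2^q\,x^{-q}\,\bar\varepsilon_A^{\,-q}.$$

This rearranges to $\bar\varepsilon_B/\bar\varepsilon_A\ge x/K$.

(b) Since $R\ge1$, we have $\Phi_A\le R\,\Phi_B$. By (1) and (2),

$$\bar\varepsilon_A^{\,-q}\le\kappa R\,\Phi_B\le K^qR\,\bar\varepsilon_B^{\,-q}.\qquad∎$$

### 5.2 Attainable Levels of Inequality

Write $m=\mu/\Gamma$. Theorem 5.2 says that, up to constants, the error of a served group falls at least as fast as $m^{-1/(q+1)}$ and no faster than $m^{-1/q}$. There are no other restrictions on its shape.

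**Theorem 5.5 (Converse).** *Let $h:[1,\infty)\to(0,1]$ satisfy $h(1)=1$. Suppose $m\,h(m)^q$ is nondecreasing and $m\,h(m)^{q+1}$ is nonincreasing. Then there is a distribution of types, with independent tastes and $Q\equiv1$, that has the following property. For every $n\ge2$, every $m\ge1$ and all costs with spread at most $\kappa$, every equilibrium satisfies*

$$(3\kappa)^{-1/q}\,h(m)\le\bar\varepsilon\le2\cdot176^{1/q}\,h(m).$$

Taking $h(m)=m^{-\theta}$ attains every exponent $\theta\in[\frac1{q+1},\frac1q]$. So neither exponent in Theorem 5.2 can be improved, for any $n\ge2$.

*Proof.* For $m'>m$, the hypotheses give

$$(m/m')^{1/q}\le h(m')/h(m)\le(m/m')^{1/(q+1)}.$$

Thus $h$ is a continuous decreasing bijection onto $(0,1]$. Define $\psi(h(m))=1/(m\,h(m)^q)$, and set $\psi(t)=1$ for $t>1$. Then $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing. Consequently $\psi(u)\le\psi(t)(1+u/t)$ for all $u,t>0$.

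We use the standard device of passing to the least concave majorant $\hat\psi$ of $\psi$. The last inequality shows that $\psi\le\hat\psi\le2\psi$, and $\hat\psi=1$ on $[1,\infty)$. By concavity, $\hat\psi(t)-t\hat\psi'_+(t)$ is, for $t>0$, the distribution function of a random variable $\sigma\in[0,1]$. Integrating the derivative of $\hat\psi(u)/u$ over $[t,\infty)$ gives

$$\hat\psi(t)=t\int_t^\infty\Pr[\sigma\le u]\,u^{-2}\,du=\mathbb E\min(1,t/\sigma),$$

with the convention $t/0=\infty$.

Let a consumer of type $\sigma$ have $\tau=\infty$, $v=-\infty$ and $\xi_i=\sigma Z_i$, where the $Z_i$ are independent standard exponentials. For every $n\ge2$, the gap between the two largest $Z_i$ is a standard exponential. So (4) gives $\omega(t)=\mathbb E[1-e^{-t/\sigma}]$. Since $\frac12\min(1,y)\le1-e^{-y}\le\min(1,y)$, we obtain $\psi/2\le\omega\le2\psi$.

Choosing $t=h(m)$ shows that $\Phi\le3h(m)^{-q}$. Conversely, $p(t)\ge\frac12h(m)^{-q}$ for $t\ge h(m)$, and $t^{-q}\ge h(m)^{-q}$ for $t\le h(m)$. So $\Phi\ge\frac12h(m)^{-q}$. The population is $2$-regular by Lemma 5.4, and Theorem 4.2 completes the proof. ∎

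### 5.3 General Demand

Independence cannot be weakened to exchangeability in Theorem 5.2(a). Take two firms, $\ell(\varepsilon)=\varepsilon$ and $v=-\infty$. Let tastes be polarized, with $\Pr[|\xi_1-\xi_2|<t]=t^b$ on $[0,1]$ for some $b>1$. Then $\omega(s,t)=(t-s)^b$, so the population is $1$-regular. Theorem 4.2 gives the smaller exponent $1/(q+b)$.

Inequality is still unbounded in this example. We now determine when it is bounded, with no assumption of independence, linearity or regularity.

**Definition 5.6 (Tolerance).** *A population is* tolerant *if $\omega(\zeta)=0$ for some $\zeta\in(0,1]$.*

In words, a firm with error $\zeta$ loses none of its natural customers, however accurate its rivals are.

**Theorem 5.7 (Bounded Inequality).** *Fix any population, any number of firms and any costs, with spread at most $\kappa$.*

*(a) If $\omega(\zeta)=0$, then $\bar\varepsilon\ge\kappa^{-1/q}\zeta$ in every equilibrium, for every $\mu$.*

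*(b) If the population is not tolerant, then $\bar\varepsilon\to0$ as $\mu\to\infty$, uniformly over equilibria.*

*(c) If tastes are independent, $n\ge2$ and $\Pr[\tau_r>0]>0$, then $\bar\varepsilon=O(\mu^{-1/(q+1)})$ uniformly over equilibria, whatever the total demand. The implied constant may depend on the fixed data.*

Consider two groups that differ only in size. By (a) and (b), their error ratio stays bounded as the majority grows if and only if consumers are tolerant. The favorable outcome in [8, Theorem 5.9] is therefore due to tolerance. Fully rational consumers without tolerance give the worst exponent, $1/q$ (Appendix A).

Part (c) shows that competition can create inequality where a monopoly has none. Suppose all consumers have $v=-\infty$ and a common threshold $\tau\in(0,1)$. A monopolist gives error exactly $\tau$ to every group with $\mu>\gamma\tau^{-q}$. With two or more firms and any independent tastes, the error ratio is $\Omega(R^{1/(q+1)})$ as the majority grows.

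*Proof.* (a) We have $\Phi\le\zeta^{-q}$, so (1) gives the claim.

(b) Fix $t\in(0,1]$. Since $\omega(t)>0$, some $s\in(0,t)$ has $\omega(s,t)>0$. Once $\mu>10\,\Gamma s^{-q}/\omega(s,t)$, Lemma 4.6 forces $\bar\varepsilon<4^{1/q}t$ in every equilibrium.

(c) Choose $a\in(0,1/2]$ and $b\ge1$ with $G_a(b)>0$. For $s\le a$, the event $\{\tau_r>a,\ \Delta<s\}$ is contained in $S(s,2s)$. By Lemma 5.3,

$$\omega(s,2s)\ge G_a(s)\ge\frac{G_a(b)}{5b}\,s.$$

In particular, the population is not tolerant. By (b), $s=\frac12\,4^{-1/q}\bar\varepsilon$ is at most $a$ in every equilibrium once $\mu$ is large. Lemma 4.6 then yields $\mu s^{q+1}\le50\,b\,\Gamma/G_a(b)$. ∎

## 6 DISCUSSION

The failure of competition to remove error inequality does not depend on a special demand function, on duopoly, or on pure strategies. With independent tastes, enough consumers are nearly indifferent between their top two firms that a larger market keeps rewarding more accuracy.

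Theorem 5.2 also bears on policy. For groups with the same preferences, adding competitors cannot lower the exponent below that of the linear monopoly. A subsidy that divides the minority's data costs by $R$ equalizes market power, and so brings the two group errors within a factor $K$ in every equilibrium. Setting this subsidy requires no knowledge of the taste distribution.

Our results have limits. They hold up to constants that we have not optimized, whereas [8] solves its models in closed form. Some slack is unavoidable, since equilibria of a single all-pay auction can differ in total expenditure [2]. We bound the group error and the best available error, but an individual firm may do much worse than either. Finally, we assume that no brand is favored on average and that entry is fixed. Brand advantages, free entry and prices are natural next steps.

## A CONSUMER MODELS

We check that Theorem 4.2 covers the models solved in [8].

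**Linear demand.** Take $n=1$, $v=-\infty$ and thresholds with $\Pr[\tau\ge s]=\alpha-\beta s$. Then $\omega(s,t)=\beta(t-s)$, so $\Lambda=1$.

**Multilinear demand.** Let $D_i=\alpha_i-\beta\varepsilon_i+\lambda\varepsilon_j$ with $0<\lambda<\beta$. The intercepts only add constants to profits, so we may take $\alpha_i=\beta$. Use a population of size $2\beta\mu$ with $\ell(\varepsilon)=\varepsilon$, made of two parts.

- A fraction $\lambda/\beta$ has $v=-\infty$ and $\xi_1=-\xi_2$ uniform on $[-\frac12,\frac12]$.
- The rest have tastes $(1,-1)$ or $(-1,1)$ with equal probability, and $v$ uniform on $[0,1]$.

Firm $i$ then attracts the fraction $(\beta-\beta\varepsilon_i+\lambda\varepsilon_j)/(2\beta)$, as required. Here $\omega(s,t)=t-s$, so $\Lambda=1$.

**Proportional demand.** Take $n\ge2$, $\ell(\varepsilon)=\rho\log\varepsilon$ with $\rho>0$, $v=-\infty$ and independent standard Gumbel tastes. Then $D_i=\varepsilon_i^{-\rho}/\sum_j\varepsilon_j^{-\rho}$, which for $n=2$ is the demand of [8, Theorem 5.5]. We have $\omega(t)=1$ and

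$$\omega(s,2s)=\frac{(n-1)(1-2^{-\rho})}{n-1+2^{-\rho}}\ge\frac{2^\rho-1}{2^\rho+1}.$$

So we may take $\Lambda=(2^\rho+1)/(2^\rho-1)$, and $\Phi=1+\mu/\Gamma$. The exponent $1/q$ therefore holds for every $n\ge2$, every $\rho$ and every equilibrium.

**Fully rational demand.** Take $n\ge2$, zero tastes, $v=-\infty$ and $\ell(\varepsilon)=\varepsilon$. Then $\omega(s,t)=1$ for $s<t$, so $\Lambda=1$ and $\Phi=1+\mu/\Gamma$. This game is the all-pay auction [2] with bids $\varepsilon_i^{-q}-1$.

**Tolerant demand.** In the previous model, use $\ell(\varepsilon)=\max(\varepsilon,\zeta)$ instead. Then $\omega(t)=\mathbf 1[t>\zeta]$ and $\omega(s,2s)=\mathbf 1[2s>\zeta]$, so $\Lambda=1$.

## B OMITTED PROOFS

*Proof of Proposition 4.7.* The first bound is Markov's inequality applied to $\sum_i\varepsilon_i^{-q}$.

For the second, let $s=y\bar\varepsilon/2$ and $P=\Pr[\min_i\varepsilon_i\ge2s]$. We may assume $2s\le1$, since otherwise $P=0$. On $S(s,2s)\cap\{\min_i\varepsilon_i\ge2s\}$, some firm captures the consumer with $s$. Outside $V$, this was shown in the proof of Lemma 4.6, by an argument that did not use the restriction on $t$. On $V$, her favorite captures her, by dominance.

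By Lemma 4.4 and independence, $\mu\,\omega(s,2s)\,P\le\Gamma s^{-q}$. Regularity then gives $p(s)P\le\Lambda s^{-q}$. By (1),

$$P\,\bar\varepsilon^{\,-q}\le\kappa P\,\big(p(s)+s^{-q}\big)\le\kappa(\Lambda+1)\,s^{-q}.\qquad∎$$

**Proposition B.1 (Existence).** *Every market with independent tastes has an equilibrium.*

*Proof.* We use a theorem of Monteiro and Page [14], which builds on Reny [5]. A game with compact Hausdorff strategy sets and bounded measurable payoffs has a mixed equilibrium if two conditions hold:

1. The sum of the payoffs is upper semicontinuous.
2. The game is *uniformly payoff secure*. That is, for each $i$, $x_i$ and $\delta>0$, there is an $x_i'$ such that every $x_{-i}$ has a neighborhood on which $\pi_i(x_i',\cdot)\ge\pi_i(x_i,x_{-i})-\delta$.

Choose $a\in(0,1)$ with $\gamma_i(a^{-q}-1)>\mu$ for all $i$. The worst payoff from error $1$ then exceeds the best payoff from any error at most $a$. So it suffices to find an equilibrium with strategies restricted to $[a,1]$.

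The set of profiles at which a given consumer buys something is closed. By Fatou's lemma, $\sum_iD_i$ is upper semicontinuous, which gives the first condition.

For the second, if $x_i=a$ take $x_i'=1$. Otherwise take $x_i'=x_i-d\ge a$, with $d>0$ so small that the extra cost is at most $\delta/2$. Suppose the rivals' errors move by less than $d'<d$. A former customer of $i$ can then be lost only if her threshold lies in $[x_j-d',x_j)$ for some rival $j$. The probability of this tends to $0$ with $d'$, so the lost revenue is at most $\delta/2$ when $d'$ is small. ∎
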